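# A nearly quadratic lower bound per sample for ensemble samplers with a membership oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Once a convex body in $\mathbb{R}^n$ has been rounded, Hit-and-Run produces a new effective sample every $\tilde O(n^2)$ membership queries. We ask whether a large ensemble of walkers, which knows much more than a rounding, can do better. In the worst case it cannot. For large $n$ and $2\le T\le \exp(n^{1/21})$, producing $T$ nearly uniform, pairwise decorrelated points requires $\Omega(Tn^2/\log^{14}(nT))$ membership queries, even on bodies of aspect ratio at most $\sqrt n$. Consequently, every ensemble Markov chain with polynomially many walkers and polynomially many preprocessing queries needs, on some such body, $\tilde\Omega(n^2)$ membership queries per walker to relax. This is tight up to logarithmic factors. The main tool couples any decision tree of halfspace tests on the rows of a Gaussian matrix with a Gaussian matrix that has few columns.

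## 1 Introduction

Since the work of Dyer, Frieze and Kannan [2], sampling from a convex body has been studied in the membership oracle model. The known algorithms pay two kinds of cost. They pay once to learn the shape of the body and to reach its bulk, and they pay again for each new sample. The second cost governs a long Markov chain Monte Carlo run, and it is the subject of this paper.

**Hit-and-Run and the $n^2$ bound** Lovász [3] proved that Hit-and-Run mixes in polynomial time. Chen and Eldan [5] and Zhang [6] obtained nearly quadratic bounds for isotropic bodies from a warm start. Kook and Vempala [7] proved a spectral gap of order $1/(n^2C_{\mathrm{PI}})$ for bodies containing a unit ball, where $C_{\mathrm{PI}}$ is the Poincaré constant. With Klartag's bound on $C_{\mathrm{PI}}$ [8], this gives $\tilde O(n^2)$ queries per effective sample after rounding. Rounding itself takes $\tilde O(n^3)$ queries, by a result of Liu, Peng, Stepin and Tang [9].

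**Ensemble samplers** In the methods of ter Braak [10] and of Goodman and Weare [11], the walkers supply directions to one another. The note [1] brings this idea to Hit-and-Run. It aims at a mixing time that depends on the dimension alone, and it mentions both $n^4$ and $n^2$ as possible rates. This raises the question of the best rate that any ensemble can reach. About $n$ walkers already encode the covariance. An ensemble of $n^{100}$ walkers encodes many higher moments, and its walkers can share everything they have seen of the boundary.

**Lower bounds** Rademacher and Vempala [12] proved a nearly quadratic lower bound for volume estimation. Vempala [13] proved one for linear optimization and for producing a single sample. Liu, Peng, Stepin and Tang [9] proved that rounding needs $\tilde\Omega(n^3)$ queries, which bounds the cost of the first $\tilde O(n)$ samples. These arguments charge for discovering a hidden parameter of the body, and that cost is paid only once. They leave open whether later samples can be cheap.

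Our hard body is a random polytope of the kind studied by Nazarov [14], intersected with a ball. Gaussian facets, together with an oracle that names the first violated one, are also used in [9]. Conditioning a Gaussian matrix on adaptively chosen directions is familiar from Bolthausen's work [15].

**Contribution** We show that later samples are not cheap. Theorem 1 gives the lower bound $\Omega(Tn^2/\log^{14}(nT))$ for $T$ decorrelated samples, for every $2\le T\le\exp(n^{1/21})$. The algorithm may use unlimited memory and computation. Theorem 2 deduces that an ensemble chain with $d$ walkers and $P$ preprocessing queries, both at most $\exp(n^{1/22})$, spends $\Omega(dn^2/\log^{15}(ndP))$ queries in one relaxation time. Thus, up to logarithmic factors, independent Hit-and-Run walkers on a rounded body are optimal among all such ensemble samplers, reversible or not.

These are worst-case statements about membership queries. The hard body has $(nT)^{O(1)}$ flat facets, so it depends on the number of samples requested. We make no claim about oracles that return facet normals, and we prove no upper bound for the particular chain of [1].

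## 2 Preliminary

Throughout, $n$ exceeds a sufficiently large absolute constant, and $c,C>0$ denote absolute constants that may change from line to line. We write $B$ for the unit ball, $\gamma$ for the standard Gaussian measure, $P_W$ for the orthogonal projection onto $W$, and $\|\cdot\|$ for the Euclidean and operator norms.

Let $\mathcal K_n$ be the class of convex bodies with $n^{-1/2}B\subseteq K\subseteq B$, and let $\pi$ be the uniform distribution on $K$. An algorithm accesses $K$ only by asking, adaptively, whether points of $\mathbb{R}^n$ belong to it.

**Definition 1.** A random sequence $X_1,\dots,X_T$, with $T\ge2$, is a *decorrelated sample* of $K$ if for all $s\ne s'$ and all Borel sets $A,A'\subseteq\mathbb{R}^n$,
$$\big|\mathbb P(X_s\in A,\ X_{s'}\in A')-\pi(A)\pi(A')\big|\le (nT)^{-5}.$$

Independent uniform points qualify. So does a stationary chain observed every $O(\log(nT))$ relaxation times.

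We use four published results.

- **Caffarelli's theorem [16].** If a probability measure has a log-concave density with respect to $\gamma$, it is the image of $\gamma$ under a map $\nabla\varphi$ with $0\preceq\nabla^2\varphi\preceq \mathrm{Id}$.
- **Matrix Freedman inequality [17].** Let $Y$ be a $d_1\times d_2$ matrix martingale started at $0$, with increments $\Delta$ of norm at most $b$. Let $\mathcal V$ be the larger of the norms of the predictable variations $\sum\mathbb E[\Delta\Delta^{\top}\mid\text{past}]$ and $\sum\mathbb E[\Delta^{\top}\Delta\mid\text{past}]$. Then
$$\mathbb P(\|Y\|\ge u,\ \mathcal V\le\sigma^2)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).$$
- **Šidák's inequality [18].** A centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Grothendieck's inequality [19].** If a signed measure $\nu$ satisfies $|\nu(A\times A')|\le\eta$ for all $A,A'$, then $|\int\langle F(x),F(x')\rangle\,d\nu|\le8\eta$ for every measurable map $F$ into a Euclidean unit ball.

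**The random body.** Fix a query budget $q$ with $n\le q\le\exp(n^{1/20})$. Let $p(u)=\mathbb P(\mathcal N(0,1)>u)$, and put
$$t=100\sqrt{\log q},\qquad m=n/t^5,\qquad N=\lceil m/p(t)\rceil .$$
Let $a_1,\dots,a_N$ be independent standard Gaussian vectors, called *rows*, and define
$$K=\{x\in B:\ \langle a_i,x\rangle\le t\ \text{ for all } i\}.$$
A point of $K$ is *outer* if its norm is at least $1-t^{-2}$. A set of points is *separated* if all inner products between distinct points are at most $0.1$.

The usual Gaussian tail estimates give $N\le qe^{t^2/2}$, and $c\,p(t)\le p(t+j/t)\le C\,p(t)$ for $|j|\le4$. If $y,y'$ are unit vectors with $\langle y,y'\rangle\le\rho$ and $\rho\ge0$, then considering $\langle a,y+y'\rangle$ gives
$$\gamma\{a:\langle a,y\rangle\ge u,\ \langle a,y'\rangle\ge u\}\le e^{-u^2/(1+\rho)}\qquad(u>0). \tag{1}$$

We give the sampler the following oracle, which is stronger than membership.

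**Algorithm 1** First-violation oracle

**Require:** A query $z\in B\setminus\{0\}$. All other queries have known answers.

1. For $i=1,\dots,N$: if $\langle a_i,z\rangle>t$, **return** $i$.
2. **return** "$z\in K$".

Given any sequence of answers, the rows are independent, and each is distributed as $\gamma$ conditioned on a convex polyhedron.

## 3 A Road Map

Uniform points of $K$ are outer and separated (Lemma 3). It is therefore enough to show that each new separated outer point costs about $n^2$ queries.

A fixed unit vector violates about $m$ constraints. A fixed subspace of dimension much smaller than $m$ contains no outer point at all. The heart of the proof, Lemma 2, says that an algorithm with far fewer than $m^2$ bits of information does no better than searching such a subspace. To prove it, we watch the directions in which information accumulates. Before any direction carries too much, we reveal it in every row, at a time when the revealed column is still nearly Gaussian.

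To obtain a cost for every sample, we restart this argument when the algorithm first comes near that sample. Earlier queries have removed mass from the law of the rows. We restore it with *phantom* rows, which make the rows exactly Gaussian again and are unlikely to affect the new sample (Lemma 4). Finally, separated samples depend on disjoint sets of rows, so their costs add (Corollary 1).

## 4 Decision Trees on Gaussian Rows

**Lemma 1.** *Let $X$ be a standard Gaussian vector conditioned on a convex set of positive measure, and let $\Sigma$ be its covariance. Then $\Sigma\preceq\mathrm{Id}$. For every subspace $W$, the vector $P_WX$ can be coupled with a standard Gaussian $g$ on $W$ so that*
$$\operatorname{Cov}(P_WX-g)\preceq P_W(\mathrm{Id}-\Sigma)P_W .$$

*Proof.* Work in $W$, and let $\Sigma_W$ be the covariance of $P_WX$. By Prékopa's theorem, $P_WX$ has a log-concave density with respect to $\gamma$. We may therefore write $P_WX=\nabla\varphi(g)$ with $0\preceq\nabla^2\varphi\preceq\mathrm{Id}$. Put $H=\mathbb E\nabla^2\varphi(g)$. The Gaussian Poincaré inequality gives $\Sigma_W\preceq\mathbb E(\nabla^2\varphi)^2\preceq H\preceq\mathrm{Id}$. Gaussian integration by parts gives
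$$\operatorname{Cov}(P_WX-g)=\Sigma_W-2H+\mathrm{Id}\preceq\mathrm{Id}-\Sigma_W.\qquad\square$$

In the next lemma, $n$ and $N$ are arbitrary positive integers.

**Lemma 2.** *Let $b_1,\dots,b_N$ be independent standard Gaussian vectors in $\mathbb{R}^n$. Consider a binary decision tree with at most $e^I$ leaves. Each internal node asks whether one row $b_i$ lies in a given halfspace, and each leaf outputs a vector $x\in B$. Suppose that*
$$\log(2nN)\le\ell\le\lambda\le I,\qquad n\le I,$$
*and put $k=\lceil C\ell I/\lambda\rceil$ for a suitable absolute constant $C$.*

*Then the rows can be coupled with independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb{R}^k$ so that the following holds with probability at least $1-Ce^{-\ell}$. There are $w\in\mathbb{R}^k$ with $\|w\|=\|x\|$ and a set $\mathcal B$ of at most $k$ rows such that*
$$\sum_{i\notin\mathcal B}\big(\langle b_i,x\rangle-\langle g_i,w\rangle\big)^2\le C\lambda\ell^3 .$$

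*Proof.* **Step 1: the coupling.** We run the tree and reveal additional information as we go. The process consists of *moves*, each concerning one row. A move is either a test of the tree or the revelation of $P_Wb_i$ for some subspace $W$. Revelations come in *blocks*, in which the same $W$ is revealed for all rows in turn.

Let $\mathcal F$ denote the current information and $L$ the subspace not yet revealed. In the middle of a block, $L$ depends on the row. Given $\mathcal F$, the vectors $P_Lb_i$ are independent, and each is a standard Gaussian on $L$ conditioned on a convex set. Let $\mu_i$ and $\Sigma_i$ be the conditional mean and covariance of $P_Lb_i$, and put
$$D_i=P_L-\Sigma_i,\qquad D=\sum_iD_i .$$
By Lemma 1, $0\preceq D_i\preceq\mathrm{Id}$.

For a move on row $i$, let $\xi$ be the change in $\mathbb E[b_i\mid\mathcal F]$, projected onto the subspace that remains unrevealed after the move. Let $V$ be the sum of the matrices $\operatorname{Cov}(\xi\mid\text{past})$ over all moves so far. For $W\subseteq L$ define
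$$\Gamma_i(W)=\operatorname{Cov}\big(\mathbb E[b_i\mid\mathcal F,P_Wb_i]\ \big|\ \mathcal F\big),\qquad\Gamma(W)=\sum_i\Gamma_i(W).$$

**Algorithm 2** Analyzed version of the tree

**Initialize:** $L=\mathbb{R}^n$, at the root of the tree.

1. While some unit $u\in L$ has $u^\top(V+D)u>\lambda$, run $\mathrm{Block}(\{0\})$.
2. At a leaf with output $x$, run $\mathrm{Block}(\operatorname{span}(P_Lx))$ and stop.
3. Otherwise perform the test, move to the corresponding child, and go to line 1.

**Procedure** $\mathrm{Block}(W)$:

1. While some unit $u\in L\cap W^\perp$ has $u^\top(V+D+\Gamma(W))u>\lambda$, replace $W$ by $W\oplus\mathbb{R}u$.
2. For each $i$, reveal $P_Wb_i$. Then draw $g_i^W$ from its conditional law given $P_Wb_i$ under the coupling of Lemma 1.
3. Replace $L$ by $L\cap W^\perp$.

The draws of $g_i^W$ use fresh randomness, so adding them to $\mathcal F$ does not change the conditional law of the rows. Each $W$ is determined before its revelations begin. Given the information at that time, the $g_i^W$ are independent standard Gaussians on $W$.

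Write their coordinates, in the orthonormal basis constructed for $W$, as new columns of a matrix with $N$ rows. Each column is standard Gaussian conditionally on the preceding columns. After padding with independent columns, the first $k$ columns define independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb{R}^k$.

For a revelation put $\zeta=P_W(b_i-\mu_i)-g_i^W$, where $\mu_i$ is taken before the move. For a test put $\zeta=0$. Both $\xi$ and $\zeta$ are martingale differences. Let $E_i$ be the sum of $\xi+\zeta$ over all moves on row $i$.

At the start of the block $W$, the vector $P_W\mu_i$ is the projection of the sum of the earlier $\xi$'s. The $\xi$'s from this block onward, and the $\zeta$'s of other blocks, are orthogonal to $W$. Hence $P_Wb_i=g_i^W+P_WE_i$. At the end, $x$ lies in the revealed subspace. If at most $k$ directions have been revealed, the coordinate vector $w$ of $x$ satisfies
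$$\langle b_i,x\rangle=\langle g_i,w\rangle+\langle E_i,x\rangle. \tag{2}$$

**Step 2: the information budget.** Give each move a predictable cost $\rho$. For a test, let $\rho=\operatorname{tr}\operatorname{Cov}(\xi\mid\text{past})$. For a revelation of $W$ with ordered basis $u_1,\dots,u_j$, put $W_l=\operatorname{span}(u_1,\dots,u_l)$ and
$$\rho=\operatorname{tr}\operatorname{Cov}(\xi\mid\text{past})+\sum_{l=1}^{j}u_l^\top\Gamma_i(W_{l-1})u_l .$$
Let $R$ be the accumulated cost. We claim that its final value satisfies
$$R\le C\ell I\quad\text{with probability at least }1-Ce^{-\ell}. \tag{3}$$

Let $\Psi$ be the sum, over the rows, of the relative entropy of the conditional law of $P_Lb_i$ with respect to the standard Gaussian on $L$. Each term is minus the logarithm of the Gaussian measure of a convex set. Let $\mathcal L$ be the number of leaves below the current node, and put
$$\Lambda=\Psi-\tfrac12\sum_i\|\mu_i\|^2+\log\mathcal L .$$
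Relative entropy with respect to $\gamma$ is at least half the squared norm of the mean, so $\Lambda\ge0$. We check that each move decreases $\Lambda$ by at least $\rho/2$ in expectation.

In a test, $\Psi$ increases in expectation by the entropy of the answer. By Gibbs' inequality, this is at most the expected decrease of $\log\mathcal L$. Meanwhile $\|\mu_i\|^2$ increases in expectation by $\rho$.

Now reveal a single direction $u$ of row $i$. By the chain rule, $\Psi$ decreases in expectation by the relative entropy of $\langle b_i,u\rangle$, which is at least $\frac12\langle\mu_i,u\rangle^2$. So $\Lambda$ decreases in expectation by at least half the total variance of the new conditional mean on $L\cap u^\perp$. Apply this successively to $u_1,\dots,u_j$. By orthogonality of martingale increments, the variances in direction $u_l$ add up to $u_l^\top\Gamma_i(W_{l-1})u_l$. Those on $L\cap W^\perp$ add up to $\operatorname{tr}\operatorname{Cov}(\xi\mid\text{past})$. This gives the required decrease.

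Next, $e^\Psi\mathcal L$ is a supermartingale. A test multiplies it by the fraction of leaves below the chosen child, divided by the probability of that child. A revelation divides it by the density, relative to the standard Gaussian, of the revealed value. Both factors have expectation at most $1$. Hence $\Psi\le2I$ at all times, except with probability $e^{-I}\le e^{-\ell}$.

Stop the process when $\Psi$ first exceeds $2I$. Before then $\Lambda\le3I$, so the expected remaining cost of the stopped process is always at most $6I$. We use the classical energy inequality (see [20]). For the stopped cost and an integer $j\ge2$,
$$R_\infty^j\le j\sum_s\big(R_s^{j-1}-R_{s-1}^{j-1}\big)(R_\infty-R_{s-1}).$$
Since $R$ is predictable, induction gives $\mathbb E R_\infty^j\le j!\,(6I)^j$. Thus $\mathbb E e^{R_\infty/(12I)}\le2$, which proves (3).

**Step 3: few directions are revealed.** Let $J_i$ be the current value of $\operatorname{tr}D_i$, plus the sum of $\operatorname{tr}(P_WD_i)$ over the past revelations of row $i$, each taken just before that revelation. Then $0\le J_i\le n$.

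By the law of total covariance, a move on row $i$ increases $J_i$ in expectation by $\operatorname{tr}\operatorname{Cov}(\xi\mid\text{past})\le\rho$. Therefore $e^{-R/n}\prod_i(1+J_i/n)$ is a supermartingale. Using $\log(1+s)\ge s/2$ on $[0,1]$ and (3), we get, with probability at least $1-Ce^{-\ell}$,
$$\sum_iJ_i\le2R+2n\ell\le C\ell I. \tag{4}$$

With one possible exception in the last block, every revealed direction $u_l$ satisfied $\lambda<u_l^\top(V+D+\Gamma(W_{l-1}))u_l$ when it was chosen. Sum over these orthonormal directions. The $V$ terms contribute at most $R$, because $V$ is increasing and its final trace is at most $R$. The $D$ terms contribute at most $\sum_iJ_i$. The $\Gamma$ terms contribute at most $R$. So at most $1+C\ell I/\lambda\le k$ directions are revealed.

**Step 4: no direction has large variance.** At the start of each block, and at the end of the process,
$$P_LVP_L\preceq2\lambda\,\mathrm{Id},\qquad D\preceq C\lambda\,\mathrm{Id}, \tag{5}$$
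except on an event of probability $e^{-\ell}$.

Indeed, a test begins with $V+D\preceq\lambda\,\mathrm{Id}$ on $L$, and it increases each of the two matrices by at most $\mathrm{Id}$. After a block, the stopping rule for $W$ bounds both the new $V$ and the conditional expectation of the new $D$ by $\lambda\,\mathrm{Id}$ on the new $L$. The new $D$ is a sum of conditionally independent matrices between $0$ and $\mathrm{Id}$. Since $\lambda\ge\ell\ge\log(2n)$, Freedman's inequality bounds it by $C\lambda\,\mathrm{Id}$ except with probability $e^{-\ell}/n$. There are at most $n$ nonempty blocks, so (5) follows.

Let $W^{1},\dots,W^{M}$ be the nonempty blocks, and let $W^{M+1}$ be the final $L$. By Lemma 1 and (5), the conditional covariances of the $\zeta$'s in block $l$ sum to at most $C\lambda P_{W^l}$. Their total over all blocks is therefore at most $C\lambda\,\mathrm{Id}$.

For the $\xi$'s we use the dyadic decomposition of a triangular matrix, as in [21]. Let $V^{j}$ be the contribution to $V$ from block $j$ and from the tests between blocks $j$ and $j+1$. Let $V^0$ come from the tests before the first block. Consider the block matrix $A$ with entries $A_{jl}=(V^j)^{1/2}|_{W^l}$. It vanishes unless $j<l$, and $A^\top A$ is the final $V$. By (5), each rectangle $\{j\le s\}\times\{l>s\}$ of $A$ has norm at most $\sqrt{2\lambda}$.

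Classify the pairs $j<l$ by the highest binary digit in which they differ. Each class is a union of subrectangles of the rectangles above, with disjoint rows and disjoint columns. So each class has norm at most $\sqrt{2\lambda}$. There are $O(\log(2n))$ classes, which gives $\|V\|\le C\lambda\ell^2$.

Put $\Delta=\xi+\zeta$. Together with (3) and (4), we have shown that with probability at least $1-Ce^{-\ell}$,
$$\sum_{\text{moves}}\mathbb E[\Delta\Delta^\top\mid\text{past}]\preceq C\lambda\ell^2\,\mathrm{Id},\qquad\sum_{\text{moves}}\mathbb E[\|\Delta\|^2\mid\text{past}]\le C\ell I. \tag{6}$$

**Step 5: the error is small.** Call a move on row $i$ *active* if the sum of $\mathbb E[\|\Delta\|^2\mid\text{past}]$ over the moves on that row, up to and including this one, is at most $\lambda$. This property is predictable. Let $\mathcal B$ consist of the rows that have an inactive move or a move with $\|\Delta\|>\sqrt\lambda$.

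By (6), at most $C\ell I/\lambda$ rows have an inactive move. The conditional probabilities of the events $\|\Delta\|>\sqrt\lambda$ also sum to at most $C\ell I/\lambda$. The exponential of the number of these events, minus twice the sum of their conditional probabilities, is a supermartingale. So their number is at most $C\ell I/\lambda+\ell$, except with probability $e^{-\ell}$. Thus $|\mathcal B|\le k$.

For an active move put
$$\beta=\mathbb E\big[\Delta\mathbf 1_{\|\Delta\|>\sqrt\lambda}\mid\text{past}\big],\qquad\bar\Delta=\Delta\mathbf 1_{\|\Delta\|\le\sqrt\lambda}+\beta .$$
Then $\bar\Delta$ is a martingale difference of norm at most $2\sqrt\lambda$, and its conditional covariance is at most that of $\Delta$. Let $Y$ be the matrix whose $i$th row $Y_i$ is the sum of $\bar\Delta$ over the active moves on row $i$. One of its predictable variations is diagonal with entries at most $\lambda$. The other is bounded by (6). Freedman's inequality gives $\|Y\|^2\le C\lambda\ell^3$ with probability at least $1-Ce^{-\ell}$.

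Over the active moves of one row, the conditional probabilities of $\|\Delta\|>\sqrt\lambda$ sum to at most $1$. Two applications of Cauchy–Schwarz therefore give
$$\sum_i\Big(\sum_{\text{active moves on }i}\langle\beta,x\rangle\Big)^2\le x^\top\Big(\sum_{\text{moves}}\mathbb E[\Delta\Delta^\top\mid\text{past}]\Big)x\le C\lambda\ell^2 .$$
For $i\notin\mathcal B$ we have $E_i=Y_i-\sum\beta$. Hence $\sum_{i\notin\mathcal B}\langle E_i,x\rangle^2\le C\lambda\ell^3$, and (2) completes the proof. $\square$

## 5 The Cost of a New Sample

We return to the random body of Section 2.

**Lemma 3.** *With probability at least $0.99$, the body $K$ belongs to $\mathcal K_n$ and has the following property. For every $2\le T\le q$, every decorrelated sample of $K$ of size $T$ contains at least $T/2$ separated outer points with probability at least $0.99$.*

*Proof.* Except with probability $Ne^{-n/(8t^4)}\le0.01$, all rows satisfy $\|a_i\|^2\le n(1+t^{-2})$. Fix such rows. Then $K\in\mathcal K_n$.

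Let $Z$ be a centered Gaussian vector with covariance $(1+t^{-2})\,\mathrm{Id}/n$. By Šidák's inequality,
$$\mathbb P\big(|\langle a_i,Z\rangle|\le t\text{ for all }i\big)\ge\big(1-2p(t-1/t)\big)^N\ge e^{-Cm}.$$
On the other hand, $\mathbb P(\|Z\|<1)\le e^{-n/(16t^4)}=e^{-tm/16}$, which is much smaller. So $Z/\|Z\|\in K$ with probability at least $\frac12e^{-Cm}$. It follows that $\pi$ has density at most $2e^{Cm}$ relative to the uniform distribution on $B$. For independent $X,X'\sim\pi$ we obtain
$$\mathbb P(X\text{ is not outer})\le e^{-n/(2t^2)},\qquad\mathbb P(|\langle X,X'\rangle|>1/20)\le e^{-n/1000}.$$

Choose an even $j$ with $1000T\le2^j\le4000T$. Apply Grothendieck's inequality with $F(x)=x^{\otimes j}\mathbf 1_B(x)$, and then Markov's inequality. For $s\ne s'$,
$$\mathbb P\big(X_s,X_{s'}\in B,\ \langle X_s,X_{s'}\rangle>0.1\big)\le10^j\big(20^{-j}+e^{-n/1000}+8(nT)^{-5}\big)\le\frac1{500T}.$$
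Delete the points that are not outer, and then one point from each remaining pair with inner product above $0.1$. The expected number of deletions is at most $T/500$. Markov's inequality finishes the proof. $\square$

Now fix a deterministic algorithm that makes $q$ queries $z_1,\dots,z_q\in B\setminus\{0\}$ to Algorithm 1. Put $y_r=z_r/\|z_r\|$ and
$$H_r=\{a:\langle a,z_r\rangle>t\},\qquad S_r=\{a:\langle a,y_r\rangle\ge0.9t\}.$$
Let $C_i^r$ be the polyhedron to which the first $r-1$ answers confine $a_i$. Call row $i$ *fresh at time $r$* if none of these answers was $i$. For a fresh row, $\mathbb{R}^n\setminus C_i^r\subseteq\bigcup_{v<r}H_v$. For every other row, $\gamma(C_i^r)\le p(t)$.

Two quantities measure the work done near $y_r$:

- $h_r$ is the number of queries, from time $r$ onward, whose answer is a row that is fresh at time $r$ and lies in $S_r$.
- $e_r=\sum_i\gamma(S_r\setminus C_i^r)$ is the mass in $S_r$ excluded before time $r$.

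Set $h=\lfloor n^2/t^{26}\rfloor$ and $\kappa=1/300$.

**Lemma 4.** *Fix $r\le u\le q$. With probability at least $1-q^{-3}$, the following three statements do not all hold:*

1. *$z_u$ is an outer point of $K$;*
2. *$r$ is the first index with $\langle y_r,y_u\rangle\ge1-\kappa$;*
3. *$h_r+4e_r\le h$.*

*Proof.* Let $\mathcal A$ be the event that all three hold. Condition on the first $r-1$ answers. This fixes $y=y_r$ and $C_i=C_i^r$.

**Phantom rows.** Independently, draw $\tilde a_i\sim\gamma$ and $a_i'\sim\gamma(\cdot\mid C_i)$. Realize the true rows by setting $a_i=\tilde a_i$ if $\tilde a_i\in C_i$, and $a_i=a_i'$ otherwise. In the second case call $\tilde a_i$ a *phantom*. The true rows then have the correct conditional law. Moreover, the set of phantoms and their values are independent of the true rows. Row $i$ produces a phantom in a set $A$ with probability $\gamma(A\setminus C_i)$.

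Fix true rows for which $\mathcal A$ holds, and consider three events.

- *Some phantom lies in $H_u$.* Rows that are not fresh contribute at most $qp(t)$ to its probability. By statement 2 and (1), fresh rows contribute at most $Nqe^{-t^2/(2-\kappa)}\le q^{-6}$.
- *More than $h$ phantoms lie in $S_r$.* This has probability at most $e_r/h\le1/4$.
- *Some row that is not fresh produces no phantom.* This has probability at most $qp(t)$.

Let $\mathcal A'$ be the event that $\mathcal A$ holds and none of these three occurs. Then $\mathbb P(\mathcal A)\le2\,\mathbb P(\mathcal A')$. On $\mathcal A'$, every $\tilde a_i$ satisfies $\langle\tilde a_i,z_u\rangle\le t$, so
$$\langle\tilde a_i,y_u\rangle\le t+2/t\qquad\text{for all }i. \tag{7}$$

**A small decision tree.** Put $s_i=\langle\tilde a_i,y\rangle$ and $\mathcal S=\{i:s_i\ge0.9t\}$. Condition further on all $s_i$, all $a_i'$, and all $\tilde a_i$ with $i\notin\mathcal S$. The remaining unknowns are the independent standard Gaussians $b_i=P_{y^\perp}\tilde a_i$ for $i\in\mathcal S$.

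We build a decision tree on these rows. It first checks, for each $i\in\mathcal S$, the at most $q$ inequalities that define $C_i$, stopping at the first failure. This identifies the phantoms. It then simulates the algorithm and its oracle from time $r$ to time $u$. Tests are needed only for the rows in $\mathcal S$ that are not phantoms, since all other true rows are known. Finally it outputs $x=P_{y^\perp}y_u$.

Call an outcome *exceptional* if it is a failure in the first stage or a violation in the second. If $2h+1$ exceptional outcomes occur, the tree stops early and outputs $0$. On $\mathcal A'$ this does not happen: the first stage has at most $h$ exceptional outcomes, and the second has at most $h_r\le h$.

The tree has depth at most $2Nq$, and a path is determined by the positions of its exceptional outcomes. So it has at most $(2Nq+1)^{2h+1}\le e^I$ leaves, where $I=3ht^2$.

Apply Lemma 2 with $\ell=t^2$ and $\lambda=m/t^9$. Its hypotheses hold because $t^2\le10^4n^{1/20}$, and it gives $k\le Cm/t^3$. Except with probability $Ce^{-t^2}$, there are $w$ with $\|w\|=\|x\|$ and $\mathcal B$ with $|\mathcal B|\le k$ such that
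$$\sum_{i\in\mathcal S\setminus\mathcal B}\big(\langle b_i,x\rangle-\langle g_i,w\rangle\big)^2\le Cm/t^3. \tag{8}$$
For $i\notin\mathcal S$, draw fresh standard Gaussian vectors $g_i\in\mathbb{R}^k$. After removing the further conditioning, the vectors $G_i=(s_i,g_i)$, $1\le i\le N$, are independent standard Gaussians in $\mathbb{R}^{k+1}$.

**A small subspace has no outer point.** We claim that, except with probability $e^{-cm}$, every unit vector $v=(v_0,\dots,v_k)$ with $v_0\ge1-\kappa$ satisfies
$$\#\{i\in\mathcal S:\langle G_i,v\rangle\ge t+3/t\}\ge cm. \tag{9}$$

Fix $v$. The event $\langle G_i,v\rangle\ge t+4/t$ has probability at least $c\,p(t)$. Also, $s_i$ equals $v_0\langle G_i,v\rangle$ plus an independent symmetric variable. So, given this event, $i\in\mathcal S$ with probability at least $1/2$. By Chernoff's bound, at least $cm$ rows have both properties, except with probability $e^{-cm}$.

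Take a net of the allowed vectors $v$ with mesh $1/(2t\sqrt n)$. The logarithm of its size is at most $C(k+1)\log n\le Cm/t$, so a union bound applies. Finally, $\|G_i\|\le2\sqrt n$ for all $i$, except with probability $Ne^{-cn}$. Passing from the net to an arbitrary $v$ then loses at most $1/t$ in each inner product. This proves (9).

Suppose that $\mathcal A'$, (8) and (9) all hold. Take $v=(\langle y,y_u\rangle,w)$, which is an allowed unit vector. For $i\in\mathcal S$,
$$\langle G_i,v\rangle-\langle\tilde a_i,y_u\rangle=\langle g_i,w\rangle-\langle b_i,x\rangle.$$
By (7) and (9), at least $cm-k$ terms of (8) are at least $t^{-2}$. This contradicts (8), because $t$ is large. Hence $\mathbb P(\mathcal A)\le2(Ce^{-t^2}+e^{-cm})\le q^{-3}$. $\square$

The next statement shows that work done near one sample is of little use for another.

**Corollary 1.** *Let $n\le q\le\exp(n^{1/20})$, and let a randomized algorithm make at most $q$ membership queries to the random body with budget $q$. With probability at least $0.9$, every separated set of outer points among its queries has size at most $Cq\log^{14}(q)/n^2$.*

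*Proof.* Condition on the algorithm's random choices, and use the notation above. We discard three events of total probability at most $3/q$.

First, discard the event that Lemma 4 fails for some pair $r\le u$.

Second, if $\langle y_r,y_{r'}\rangle\le0.3$, then (1) gives
$$N\gamma(S_r\cap S_{r'})\le qe^{t^2/2}e^{-0.62t^2}\le q^{-6}. \tag{10}$$
For $r<r'$, both sets are determined by the first $r'-1$ answers. A row that is fresh at time $r'$ has $\gamma(C_i^{r'})\ge1-qp(t)\ge1/2$, so its conditional law is at most $2\gamma$. Discard the event that, for some such pair, a row fresh at time $r'$ lies in $S_r\cap S_{r'}$. Its probability is at most $2q^{-4}$.

Third, the probability of the observed sequence of answers is $\prod_i\gamma(C_i^{q+1})$, and there are at most $(N+1)^q$ such sequences. So, except with probability $1/q$,
$$\sum_i\big(1-\gamma(C_i^{q+1})\big)\le-\log\prod_i\gamma(C_i^{q+1})\le q\log(N+1)+\log q\le qt^2. \tag{11}$$

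Now take a separated set of $M$ outer points among the queries. To each such point $z_u$, assign the first index $r$ with $\langle y_r,y_u\rangle\ge1-\kappa$. The indices $r,r'$ assigned to two different points satisfy
$$\langle y_r,y_{r'}\rangle\le0.11+2\sqrt{2\kappa}<0.3 .$$
In particular they are distinct. In the sums below, $r$ ranges over these $M$ indices.

By the second discarded event, no row is counted in two of the $h_r$. Hence $\sum_rh_r\le q$. By Bonferroni's inequality, (10) and (11),
$$\sum_re_r\le\sum_i\sum_r\gamma(S_r\setminus C_i^{q+1})\le qt^2+N\sum_{r<r'}\gamma(S_r\cap S_{r'})\le qt^2+1 .$$
Lemma 4 gives $h_r+4e_r>h$ for each assigned index. Therefore $Mh\le5qt^2$, and so $M\le10qt^{28}/n^2$. $\square$

We can now prove the two main results.

**Theorem 1.** *Let $n$ be sufficiently large and $2\le T\le\exp(n^{1/21})$. Suppose that, for every $K\in\mathcal K_n$, a randomized algorithm makes at most $q_0$ membership queries and outputs $T$ points whose joint law is within total variation distance $3/4$ of the law of a decorrelated sample of $K$. Then*
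$$q_0\ge\frac{c\,Tn^2}{\log^{14}(nT)} .$$

*Proof.* Suppose that $q_0<c_0Tn^2/\log^{14}(nT)$ for a small absolute constant $c_0$. Put $q=\lceil3c_0Tn^2/\log^{14}(nT)\rceil$. For large $n$ we have $q\ge\max(n,q_0+T)$ and $\log q\le2\log(nT)\le n^{1/20}$.

Run the algorithm on the random body with budget $q$, stopping it after $q_0$ queries if necessary. Then query its $T$ outputs. By Lemma 3, with probability at least $0.99\,(0.99-0.75)>0.2$, the queries contain $T/2$ separated outer points. By Corollary 1,
$$T/2\le Cq\log^{14}(q)/n^2\le C'c_0T .$$
This is false when $c_0$ is small enough. $\square$

An *ensemble sampler with $d$ walkers* first preprocesses $K$ using membership queries. It then runs a Markov kernel $\mathsf P$ on $K^d$, whose steps may make further membership queries. The kernel may depend arbitrarily on the result of the preprocessing, and it need not be reversible.

**Theorem 2.** *Let $n$ be sufficiently large and $1\le d,P\le\exp(n^{1/22})$. Consider an ensemble sampler with $d$ walkers and at most $P$ preprocessing queries. Suppose that for every $K\in\mathcal K_n$, with probability at least $2/3$, the resulting kernel has the following properties:*

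1. *it preserves $\pi^{\otimes d}$;*
2. *one step from stationarity makes at most $Q$ membership queries in expectation;*
3. *$\|\mathsf P^\tau f\|_2\le\frac12\|f\|_2$ for all $f\in L^2(\pi^{\otimes d})$ of mean zero.*

*Then*
$$\tau Q\ge\frac{c\,d\,n^2}{\log^{15}(ndP)} .$$

*Proof.* A standard sampler [4] produces an ensemble within total variation distance $1/10$ of $\pi^{\otimes d}$ using $(nd)^C$ queries. Let $J$ be an integer bounding this cost plus the preprocessing cost, with $2\le J\le(ndP)^C$. Put $T=Jd$, so that $T\le\exp(n^{1/21})$, and put $j=\lceil5\log_2(nT)\rceil$.

Run the chain, and record all walkers every $j\tau$ steps, $J$ times in total. Suppose the kernel has the three properties and the start is stationary. Then walkers recorded at the same time are independent. Events concerning walkers recorded at different times have covariance at most $2^{-j}$ in absolute value. So the $T$ recorded points form a decorrelated sample.

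Stop the run if it would exceed $10Jj\tau Q$ queries. The preprocessing, the initial error and this truncation change the law of the output by at most $1/3+1/10+1/10<3/4$. Theorem 1 gives
$$J+10Jj\tau Q\ge\frac{c\,Jd\,n^2}{\log^{14}(nT)} .$$
Divide by $J$. The right side is then at least $cn^{4/3}$, so the remaining term $1$ on the left is negligible. The bound $\log(nT)\le C\log(ndP)$ finishes the proof. $\square$

Theorem 2 is tight up to logarithmic factors. Round $K$ with the $\tilde O(n^3)$ queries of [9], and run $d$ independent lazy Hit-and-Run walkers. By [7, 8] this kernel has $\tau=\tilde O(n^2)$, and one step costs $Q=\tilde O(d)$ queries in expectation. A single such walker also matches Theorem 1, up to powers of $\log(nT)$, once $T$ exceeds a fixed polynomial in $n$.
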